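# Emphatic Temporal-Difference Learning Is Universally Consistent

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study off-policy evaluation by the emphatic algorithm ETD(λ) on general state and action spaces, with features in a Hilbert space. Assume that the behavior chain mixes at some polynomial rate and that the target policy has finite relative entropy with respect to the behavior policy. We prove that the last iterate of the unmodified algorithm converges almost surely in the emphasis-weighted mean-square norm. For a universal kernel, such as the Gaussian kernel, the limit is the true value function. No smoothness, realizability, Bellman completeness or concentrability is assumed, and no projection, regularization or averaging is used. The entropy condition is sharp. Under a moment condition and geometric mixing we also obtain a rate, whose exponent can be brought arbitrarily close to the best possible one for realizable value functions. Finally, we give a problem with a Gaussian kernel and importance ratios at most 2 on which ETD(λ) is consistent, while GTD, GTD2, off-policy TD(λ) and ridge-regularized LSTD(λ) produce unbounded estimates, for any given λ < 1.

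## 1 Introduction

We study the estimation of the value function of a *target* policy from one trajectory of a different, *behavior*, policy. Temporal-difference (TD) learning with linear features can diverge in this situation. The emphatic algorithm ETD(λ) of Sutton, Mahmood and White (2016) reweights the updates to prevent this. Yu (2015) proved that it converges almost surely when there are finitely many states, actions and features. The limit solves a projected Bellman equation.

Gradient and least-squares TD methods also solve such equations. What one ultimately wants, however, is the value function, and one hopes to obtain it by making the features rich. The basic test of this hope is to use infinitely many features with dense span, such as those of a Gaussian kernel. We call an algorithm *universally consistent* if it then converges to the value function without any regularity assumption on that function. This test separates the emphatic method from the others. We show that:

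(i) with stepsizes of order $1/t$, ETD(λ) converges almost surely for arbitrary bounded features in a Hilbert space, and it is universally consistent (Theorem 2.1, Corollary 2.1);

(ii) if the weighted trace has a bounded $p$-th moment and mixing is geometric, then for stepsizes $t^{-c}$ with $1/p<c<1$, its error obeys the same bound as noiseless ridge regression on the limit function (Theorem 2.2);

(iii) off-policy TD(λ), ridge-regularized LSTD(λ), GTD and GTD2 are not universally consistent, even with bounded importance ratios and a uniformly ergodic behavior chain (Theorem 2.3).

The entropy condition in (i) and the limiting exponent in (ii) cannot be improved (Proposition 2.1). By (iii), Yu's finite-state result that ordinary TD(λ) converges for λ near 1 does not extend to kernels.

To our knowledge, earlier convergence results for emphatic methods are finite-dimensional. This includes the stability theorem of Liu, Chen and Zhang (2025), and the finite-sample bounds of Zhang and Whiteson (2022) and Guan, Xu and Liang (2022), which modify the trace and project the iterates. The closest nonparametric result is that of Berthier, Kobeissi and Bach (2022). They treat on-policy kernel TD(0) under a source condition, and for Markov data they use regularization, projection and averaging. Kernel LSTD was analyzed on-policy by Duan, Wang and Wainwright (2021), and a kernel gradient method under realizability by Koppel et al. (2017). Batch off-policy methods have been studied under concentrability (Farahmand et al., 2016) and with occupancy weighting (van der Laan and Kallus, 2025). For regression from independent data, consistency of unregularized online kernel learning is due to Ying and Pontil (2008). Kolter (2011) showed that off-policy fixed points can be arbitrarily poor for specially chosen finite features. In (iii) the features are standard and have no approximation error.

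The finite-dimensional proof technique is not available here. Yu compares ETD(λ) with a version constrained to a ball containing the solution. In our setting the mean operator is compact, so in infinite dimensions it has no spectral gap. The equation for the parameter usually has no solution, and then the parameters must tend to infinity while the values converge. We control this with two estimates. Emphasis makes the mean operator sectorial, so a parameter perturbation affects the values only by a factor $\tau^{-1/2}$ after ODE time $\tau$. Finite relative entropy gives the traces a law of large numbers with error $o(1/\log t)$. These two rates are just sufficient when combined.

Section 2 states the problem and the results. Section 3 analyzes the weights, the traces and the least-squares algorithm. Section 4 analyzes ETD(λ). Appendices A and B contain the longer proofs, and Appendix C the counterexamples.

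## 2 Emphatic TD Algorithms in Hilbert Space

### 2.1 The Off-Policy Evaluation Problem

The state and action spaces are standard Borel, and all given functions are measurable. At state $S_t$ an action $A_t$ is drawn from the behavior policy $\pi^o$. The reward $R_t$ and the next state $S_{t+1}$ are then drawn from a fixed kernel, with $\mathbb E[R_t^2\mid S_t,A_t]$ uniformly bounded. The target policy is $\pi(da\mid s)=\rho(s,a)\,\pi^o(da\mid s)$. Let $P$ and $P_o$ be the state transition kernels under $\pi$ and $\pi^o$.

We are given a discount function $\gamma$, a bootstrapping function $\lambda$ and an interest function $i$, all with values in $[0,1]$. Let $\Gamma$ and $\Lambda$ denote multiplication by $\gamma$ and $\lambda$. The letter $L$ denotes finite constants that may change from line to line. In pathwise arguments they may depend on the path.

**Assumption 2.1 (Conditions on the two policies).**

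(i) The expected time to termination is bounded: $T:=\sup_s\sum_{k\ge0}((P\Gamma)^k\mathbf 1)(s)<\infty$.

(ii) $P_o$ has an invariant probability measure $\nu$, and for some $a\in(0,1]$,
$$\int\Big\|\frac1k\sum_{j<k}P_o^j(s,\cdot)-\nu\Big\|_{\rm TV}\,\nu(ds)\le Lk^{-a},\qquad k\ge1 .$$

(iii) With $\nu_i(ds)=i(s)\nu(ds)$ and $f=\nu_i\sum_{k\ge0}(P\Gamma)^k$,
$$\int \mathrm{KL}\big(\pi(\cdot\mid s)\,\|\,\pi^o(\cdot\mid s)\big)\,f(ds)<\infty .$$

Part (ii) holds for every finite irreducible chain, periodic or not. Part (iii) bounds the relative entropy accumulated over a target episode started from $\nu_i$. It holds whenever $\rho$ is bounded, and it does not require $df/d\nu$ to be bounded or square integrable.

The sequence $(P\Gamma)^k\mathbf 1$ is nonincreasing, so (i) gives $(P\Gamma)^k\mathbf 1\le T/(k+1)$. By submultiplicativity, for some $q<1$,
$$(P\Gamma)^k\mathbf 1\le Lq^k .\tag{2.1}$$
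Hence the value function $v_\pi=(I-P\Gamma)^{-1}r_\pi$ is bounded, where $r_\pi$ is the expected one-step reward under $\pi$. We take $S_0\sim\nu$. Almost sure statements then also hold from $\nu$-almost every initial state.

### 2.2 Algorithms

Let $\mathcal H$ be a real separable Hilbert space and $\phi$ a feature map into $\mathcal H$ with $\|\phi(s)\|\le1$. Other bounds on $\phi$ and $i$ can be absorbed into the stepsizes. Put $(\Phi\theta)(s)=\langle\phi(s),\theta\rangle$. A subscript $t$ on $\gamma,\lambda,i,\phi$ denotes evaluation at $S_t$, and $\rho_t=\rho(S_t,A_t)$. Starting from $F_0=i_0$ and $e_0=i_0\phi_0$, the traces are
$$F_t=\gamma_t\rho_{t-1}F_{t-1}+i_t,\qquad M_t=\lambda_ti_t+(1-\lambda_t)F_t,\qquad e_t=\lambda_t\gamma_t\rho_{t-1}e_{t-1}+M_t\phi_t .$$
Define $H_t\theta=\rho_t\langle\gamma_{t+1}\phi_{t+1}-\phi_t,\theta\rangle e_t$ and $g_t=\rho_tR_te_t$. From a given $\theta_0$, ETD(λ) computes
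$$\theta_{t+1}=\theta_t+\alpha_t(H_t\theta_t+g_t).\tag{2.2}$$
The ridge-regularized form of Yu's least-squares algorithm ELSTD(λ) is
$$\theta_t=(\varepsilon_tI-C_t)^{-1}b_t,\qquad C_t=\frac1t\sum_{k<t}H_k,\quad b_t=\frac1t\sum_{k<t}g_k,\quad \varepsilon_t=\frac1{\log t}.\tag{2.3}$$
In both cases the value estimate is $v_t=\Phi\theta_t$. With $\theta_0=0$, all iterates are combinations of observed feature vectors, so they can be computed from kernel evaluations.

The emphatic measure and the operator of the multistep Bellman equation are
$$m=\lambda\nu_i+(1-\lambda)f,\qquad B=(I-P\Gamma\Lambda)^{-1}(I-P\Gamma).$$
The measure $m$ is finite and $m\ge\nu_i$. Write $\|\cdot\|_m$ for the norm of $L^2(m)$, regard $\Phi$ as a map into $L^2(m)$, and let $E$ be the closure of its range. The projected Bellman equation is
$$v^*\in E,\qquad \langle u,B(v^*-v_\pi)\rangle_m=0\quad\text{for all }u\in E.\tag{2.4}$$
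It has a unique solution, by Proposition 3.1 below and the Lax–Milgram theorem. If $v_\pi\in E$, then $v^*=v_\pi$.

For comparison, off-policy TD(λ) and regularized LSTD(λ) are (2.2) and (2.3) with $M_t\equiv1$ and $e_0=\phi_0$. GTD and GTD2 (Sutton, Szepesvári and Maei, 2008; Sutton et al., 2009) use $e_t=\phi_t$ and iterate
$$\theta_{t+1}=\theta_t-\alpha_tH_t^*w_t,\qquad w_{t+1}=w_t+\alpha_t(H_t\theta_t+g_t-J_tw_t).\tag{2.5}$$
Here $J_tw=w$ for GTD and $J_tw=\langle\phi_t,w\rangle\phi_t$ for GTD2.

### 2.3 Convergence Results

**Theorem 2.1 (Almost sure convergence).** *Let Assumption 2.1 hold.*

*(a) Let the stepsizes be positive and eventually nonincreasing, with $\alpha_t=O(1/t)$ and $\sum_t\alpha_t=\infty$. They may depend on the trajectory in any way. Then ETD(λ) satisfies $\|v_t-v^*\|_m\to0$ almost surely.*

*(b) Almost surely, (2.3) is well defined for large $t$ and satisfies $\|v_t-v^*\|_m\to0$.*

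**Corollary 2.1 (Universal consistency).** *Under these conditions, if $\Phi\mathcal H$ is dense in $L^2(m)$, then $\|v_t-v_\pi\|_m\to0$ almost surely for both algorithms.*

The density condition holds for a Gaussian kernel on any Borel subset of $\mathbb R^n$, whatever $m$ is (Steinwart and Christmann, 2008, Theorem 4.63). For finite problems with a nonsingular mean matrix, part (a) gives the parameter convergence proved by Yu.

To state a rate, define
$$\mathcal E(\tau)=\inf_{\vartheta\in\mathcal H}\Big\{\|\Phi\vartheta-v^*\|_m+\frac{1+\|\vartheta\|}{\sqrt\tau}\Big\}.$$
This is the usual approximation bound for ridge regression on $v^*$ with penalty $1/\tau$. It decreases to zero because $v^*\in E$.

**Theorem 2.2 (Rate of the last iterate).** *Let Assumption 2.1 hold, and let $\int\|P_o^k(s,\cdot)-\nu\|_{\rm TV}\,\nu(ds)$ decay geometrically. Suppose $\sup_t\mathbb E(F_t\rho_t)^p<\infty$ for some $p\in(1,2]$. Let $\alpha_t=c_1(t+c_2)^{-c}$, where $c_1,c_2>0$ and $1/p<c<1$. Then ETD(λ) satisfies*
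$$\|v_t-v^*\|_m=O_{\mathbb P}\big(\mathcal E(t^{1-c})\big).$$
*In particular, if $v_\pi\in\Phi\mathcal H$, then $\|v_t-v_\pi\|_m^2=O_{\mathbb P}(t^{-(1-c)})$.*

If $\rho$ is bounded, the moment condition holds for some $p>1$ (Lemma 3.1).

**Theorem 2.3 (Inconsistency without emphasis).** *Let the states be the points of the unit sphere in $\mathbb R^3$, with the features of the kernel $\exp(-|s-s'|^2/2)$. Let $x\in[-1,1]$ denote the height of a point. Action 1 moves to a uniform point at height $(1+x)/2$. Action 2 moves to a uniform point of the lower hemisphere. The behavior policy tosses a fair coin, and the target policy always takes action 1. Let $\gamma\equiv0.9$ and $i\equiv1$.*

*Fix a constant $\lambda\in[0,1)$ and a probability measure $\chi$ on the sphere. Run TD(λ), regularized LSTD(λ), GTD and GTD2, with zero initial parameters and $\alpha_t=1/(t+1)$. There is a residual set of continuous functions $r$ of the height such that, with rewards $R_t=r(S_t)$, each of these four algorithms satisfies*
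$$\limsup_{t\to\infty}\Big|\int v_t\,d\chi\Big|=\infty\quad\text{almost surely.}$$

In this problem $\nu$ is uniform, $\rho\le2$, and Assumption 2.1 holds. Taking $\chi=\nu$ shows that the four errors are unbounded in $L^1(\nu)$. On the same data, the errors of ETD(λ) and ELSTD(λ) tend to zero in $L^2(\nu)$.

**Proposition 2.1 (Sharpness).**

*(a) Let $\psi\ge0$ be nondecreasing with $\psi(x)=o(\log x)$. Theorem 2.1(a) becomes false if Assumption 2.1(iii) is replaced by $\iint\psi(\rho)\,d\pi\,df<\infty$. Indeed, ETD(0) can then have $\limsup_t\|v_t\|_m=\infty$ almost surely.*

*(b) Let $p\in(1,2]$ and $\eta>1-1/p$. For every estimator $\hat v_t$ there is a problem satisfying the conditions of Theorem 2.2, with $v_\pi\in\Phi\mathcal H$, on which $\|\hat v_t-v_\pi\|_m^2$ is not $O_{\mathbb P}(t^{-\eta})$.*

**Remark 2.1 (On scope).** We do not claim that the rate in Theorem 2.2 is optimal for smoothness classes other than $\Phi\mathcal H$. Theorem 2.3 is asymptotic, and the growth it detects can be very slow. It does not cover variants that clip or constrain the value estimates.

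## 3 Properties of the Weights and Traces, and Analysis of ELSTD(λ)

### 3.1 Coercivity

Hallak, Tamar and Mannor (2015) proved a contraction property in the emphatic norm for constant $\gamma$ and $\lambda$. Yu (2015, Appendix C) proved that on finite spaces the mean matrix is negative definite whenever it is nonsingular. We need a quantitative version on general spaces, which still allows the interest to vanish.

**Proposition 3.1.** *On real or complex $L^2(m)$ we have $\|B\|\le2$ and $\operatorname{Re}\langle Bv,v\rangle_m\ge\kappa\|v\|_m^2$, where $\kappa=1/(128T^2)$.*

**Proof.** Write $B=I-Q$, where $Q=(I-P\Gamma\Lambda)^{-1}P\Gamma(I-\Lambda)$ is a nonnegative kernel. Since $B\mathbf 1\ge0$, we have $Q\mathbf 1\le\mathbf 1$. From $f=\nu_i+fP\Gamma$ we get $m=f(I-P\Gamma\Lambda)$. Hence $mB=\nu_i$ and $mQ\le m$. By the Cauchy–Schwarz inequality,
$$\|Q^kv\|_m^2\le\int Q^k\mathbf 1\cdot Q^k|v|^2\,dm\le\|Q^k\mathbf 1\|_\infty\|v\|_m^2 .$$
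In particular $Q$ has norm at most 1. This gives $\|B\|\le2$ and $\|Bv\|_m^2\le2\operatorname{Re}\langle Bv,v\rangle_m$.

The function $h=\mathbf 1+\sum_{k\ge1}(P\Gamma)^k(1-\lambda)$ satisfies $Bh=\mathbf 1$ and $0\le h\le T$. Therefore $(k+1)Q^k\mathbf 1\le\sum_{j\le k}Q^j\mathbf 1\le T$. For $k=\lfloor4T\rfloor$ it follows that $\|Q^k\|\le1/2$, and so
$$\tfrac12\|v\|_m\le\|v-Q^kv\|_m\le4T\|Bv\|_m .$$
Combining the two bounds involving $\|Bv\|_m$ proves the claim. ∎

Define
$$C=-\Phi^*B\Phi,\qquad b=\Phi^*Bv_\pi=\Phi^*Bv^*,$$
where the last equality follows from (2.4).

**Corollary 3.1.** *There is an angle $\omega>\pi/2$ such that $z-C$ is invertible for all complex $z\ne0$ with $|\arg z|\le\omega$. For these $z$, the equation $(z-C)x=y+\Phi^*u$ implies*
$$|z|^{1/2}\|x\|+\|\Phi x\|_m\le L\big(|z|^{-1/2}\|y\|+\|u\|_m\big).\tag{3.1}$$

**Proof.** The number $-\langle Cx,x\rangle$ has modulus at least $\kappa\|\Phi x\|_m^2$. Its argument is at most $\omega_0=\arccos(\kappa/2)<\pi/2$ in absolute value. Choose $\omega\in(\pi/2,\pi-\omega_0)$. Then
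$$|\langle(z-C)x,x\rangle|\ge\cos\Big(\frac{\omega+\omega_0}2\Big)\big(|z|\|x\|^2+\kappa\|\Phi x\|_m^2\big).$$
Invertibility follows from the Lax–Milgram theorem. The left side is at most $\|y\|\|x\|+\|u\|_m\|\Phi x\|_m$, which gives (3.1). ∎

### 3.2 A Law of Large Numbers for the Traces

Extend the stationary trajectory to negative times. Let $\mathcal F_t$ be generated by $S_t$ and all states, actions and rewards with earlier indices. For $k\le t$ put $W_{k,t}=\prod_{j=k}^{t-1}\rho_j\gamma_{j+1}$. For bounded or nonnegative $u$,
$$\mathbb E[W_{k,t}u(S_t)\mid\mathcal F_k]=((P\Gamma)^{t-k}u)(S_k).\tag{3.2}$$
Induction on $t$ gives
$$F_t=\sum_{k=0}^ti_kW_{k,t},\qquad e_t=\sum_{k=0}^ti_kW_{k,t}\,\phi_{k,t},\tag{3.3}$$
where $\phi_{k,k}=\phi_k$ and $\phi_{k,t}=\lambda_t\phi_{k,t-1}+(1-\lambda_t)\phi_t$. Note that $\|\phi_{k,t}\|\le1$.

We call $X_t$ a *trace process* if
$$X_t=\sum_{k=0}^ti_kW_{k,t}\,\rho_t\,\xi_{k,t},\qquad \|\xi_{k,t}\|\le L(1+|R_t|).$$
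Here $\xi_{k,t}=\xi_{t-k}(S_k,A_k,R_k,\dots,S_{t+1})$ takes values in a separable Hilbert space. By (3.3), $g_t$ is a trace process, and so is $H_t$ in the Hilbert–Schmidt norm.

A bar will indicate that the sum runs over all $k\le t$, which gives a stationary process. Following Yu (2015), we also truncate: $X_t^K$ is the sum over $t-K\le k\le t$, so that $X_t=X_t^t$. Put $U_t=\bar F_t\rho_t(1+|R_t|)$. By (2.1) and (3.2),
$$\mathbb E[\bar F_tu(S_t)]=\int u\,df,\qquad \|X_t^K\|\le LU_t,\qquad \mathbb E\|\bar X_t-X_t^K\|\le Lq^K.\tag{3.4}$$

**Lemma 3.1.** *Under Assumption 2.1, $\mathbb E[U_0\log(1+U_0)]<\infty$. If $\rho$ is bounded, then $U_0\in L^p$ for some $p>1$.*

**Proposition 3.2.** *Under Assumption 2.1, every trace process satisfies*
$$\Big\|\frac1t\sum_{k<t}X_k-\mathbb E\bar X_0\Big\|=o\Big(\frac1{\log t}\Big)\quad\text{almost surely.}$$
*If $U_0\in L^p$ for some $p>1$, the left side is almost surely $O(t^{-\delta})$ for some $\delta>0$.*

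Both results are proved in Appendix A.

To identify the limits, let $\bar M_t=\lambda_ti_t+(1-\lambda_t)\bar F_t$, so that $\mathbb E[\bar M_tu(S_t)]=\int u\,dm$. Regrouping the series for $\bar e_t$ gives
$$\bar e_t=\sum_{l\le t}\bar M_l\,\phi_l\,\lambda_{l+1}\cdots\lambda_t\,W_{l,t}.$$
Conditioning the $l$-th term on $\mathcal F_l$ yields $\mathbb E[\bar e_tu(S_t)]=\Phi^*(I-P\Gamma\Lambda)^{-1}u$ for bounded $u$. The choices $u=(P\Gamma-I)\Phi\theta$ and $u=r_\pi$ show that $\mathbb E\bar H_0=C$ and $\mathbb E\bar g_0=b$. Consequently, almost surely,
$$\|C_t-C\|+\|b_t-b\|=o\Big(\frac1{\log t}\Big),\qquad \sup_t\frac1t\sum_{k<t}\big(\|H_k\|+\|g_k\|\big)<\infty.\tag{3.5}$$
The second statement follows from Birkhoff's theorem applied to $U_t$.

### 3.3 Convergence of ELSTD(λ)

**Proof of Theorem 2.1(b).** Write $\varepsilon=\varepsilon_t$. We have $\|(\varepsilon-C)^{-1}\|\le L/\varepsilon$ and $\|C_t-C\|=o(\varepsilon)$, so $\varepsilon-C_t$ is eventually invertible. For any fixed $\vartheta\in\mathcal H$,
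$$(\varepsilon-C)(\theta_t-\vartheta)=\big[-\varepsilon\vartheta+(C_t-C)\theta_t+b_t-b\big]+\Phi^*B(v^*-\Phi\vartheta).$$
By (3.1) and (3.5),
$$\sqrt\varepsilon\,\|\theta_t-\vartheta\|+\|v_t-\Phi\vartheta\|_m\le L\sqrt\varepsilon\,(1+\|\vartheta\|)+o(\sqrt\varepsilon)\,\|\theta_t-\vartheta\|+L\|v^*-\Phi\vartheta\|_m .$$
The middle term on the right can be absorbed into the left side. Thus $\limsup_t\|v_t-v^*\|_m\le L\|v^*-\Phi\vartheta\|_m$, with $L$ independent of $\vartheta$. The right side can be made arbitrarily small. ∎

## 4 Convergence Analysis of ETD(λ)

### 4.1 The Mean ODE

Let $\theta(\tau)$ solve
$$\dot\theta=C\theta+b,\qquad\theta(0)=\theta_0 .\tag{4.1}$$
This equation need not have an equilibrium. Its solutions nevertheless converge once $\Phi$ is applied. The proof uses the classical contour estimates for sectorial operators (Kato, 1966, Chapter IX).

**Lemma 4.1.** *We have $\|e^{\tau C}\|\le1$ and $\|\Phi e^{\tau C}\|\le L(1+\tau)^{-1/2}$. For all $\tau>0$,*
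$$\|\Phi\theta(\tau)-v^*\|_m+\tau^{-1/2}\|\theta(\tau)\|\le L\,\mathcal E(\tau).\tag{4.2}$$

**Proof.** The first bound holds because $\langle Cx,x\rangle\le0$ for real $x$.

Consider the contour formed by the rays $\arg z=\pm\omega$, $|z|\ge1/\tau$, and the arc $|z|=1/\tau$, $|\arg z|\le\omega$. Along it,
$$e^{\tau C}=\frac1{2\pi\mathrm i}\int e^{\tau z}(z-C)^{-1}dz,\qquad I_\tau:=\int_0^\tau e^{uC}du=\frac1{2\pi\mathrm i}\int \frac{e^{\tau z}}z(z-C)^{-1}dz .\tag{4.3}$$
By scaling, $\int|e^{\tau z}||z|^{-\beta}|dz|$ is a constant multiple of $\tau^{\beta-1}$. Hence (3.1) gives
$$\|\Phi e^{\tau C}\|\le L\tau^{-1/2},\qquad\|I_\tau\Phi^*\|\le L\tau^{1/2},\qquad\|\Phi I_\tau\Phi^*\|\le L .$$
Since $\Phi$ is bounded, the second assertion follows. Finally, for any $\vartheta\in\mathcal H$,
$$\theta(\tau)-\vartheta=e^{\tau C}(\theta_0-\vartheta)+I_\tau\Phi^*B(v^*-\Phi\vartheta).$$
Apply the preceding bounds and take the infimum over $\vartheta$. ∎

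### 4.2 Almost Sure Convergence

When the mean operator has a spectral gap, convergence of the averaged coefficients is known to give pathwise convergence of a linear recursion (Walk and Zsidó, 1989; Kouritzin, 1996). Without a gap we must keep track of the error made in each unit of ODE time. Put
$$\tau_t=\sum_{k<t}\alpha_k,\qquad\Delta_t=\theta_t-\theta(\tau_t),\qquad t_j=\min\{t:\tau_t\ge j\},$$
$$Y_j=1+\|\theta_{t_j}\|,\qquad\delta_j=\sup_{t\ge t_j}\big(\|C_t-C\|+\|b_t-b\|+1/t\big).$$

**Lemma 4.2.** *Consider (2.2) and (4.1) for any bounded operators $H_t,C$ and vectors $g_t,b$. Let the stepsizes be as in Theorem 2.1(a), and let the averages of $\|H_k\|+\|g_k\|$ be bounded. Then there is $j_0\ge1$ such that for $j\ge j_0$ and $t_j\le t\le t_{j+1}$,*
$$\big\|\Delta_t-e^{(\tau_t-\tau_{t_j})C}\Delta_{t_j}\big\|\le L\delta_jY_j .$$

**Proof.** Choose $j_0$ so that the stepsizes are nonincreasing and at most $1/2$ from time $t_{j_0}-1$ onward. Put $n=t_j$. If a sequence satisfies $\|\sum_{k<t}Z_k\|\le\delta t$ for all $t\ge n$, summation by parts gives
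$$\Big\|\sum_{k=n}^{t-1}\alpha_kZ_k\Big\|\le\delta\,(\tau_t-\tau_n+2n\alpha_n)\le L\delta,\qquad n\le t\le t_{j+1}.$$

First take $Z_k=\|H_k\|+\|g_k\|$. By (2.2), the norm of $\theta_t$ and its total variation over the block are both at most $LY_j$.

Next take $Z_k=H_k-C$ and $Z_k=g_k-b$. Summing by parts once more, against $\theta_k$, gives
$$\theta_t=\theta_n+\sum_{k=n}^{t-1}\alpha_k(C\theta_k+b)+O(\delta_jY_j).$$
Consider the solution of the ODE that equals $\theta_n$ at time $\tau_n$. Sampled at the times $\tau_t$, it satisfies the same relation with error $O(\alpha_nY_j)=O(\delta_jY_j)$. The discrete Gronwall inequality bounds its distance from $\theta_t$ by $L\delta_jY_j$. By linearity of the ODE, this is the assertion. ∎

Iterating the lemma writes $\Delta_t$, for $t_j\le t\le t_{j+1}$, as a propagated initial term plus one error from each block $l\in[j_0,j]$. The $l$-th error has norm at most $L\delta_lY_l$. It is multiplied by $e^{uC}$ for some $u\ge\max\{0,j-l-2\}$. Whenever $\sup_\tau\|e^{\tau C}\|<\infty$, we therefore have
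$$\|\Delta_t\|\le L+L\sum_{l=j_0}^j\delta_lY_l .\tag{4.4}$$

**Proof of Theorem 2.1(a).** Fix a path on which (3.5) holds. This event does not involve the stepsizes. Since $j\le\tau_{t_j}=O(\log t_j)$, we have $\delta_j=o(1/j)$. By (4.2) and (4.4),
$$Y_{j+1}\le L\sqrt j+L\sum_{l=j_0}^j\delta_lY_l .$$
Now $\sum_{l\le j}\delta_l\sqrt l=o(\sqrt j)$. So for large $j$,
$$\frac{Y_{j+1}}{\sqrt{j+1}}\le L+\frac12\max_{j_0\le l\le j}\frac{Y_l}{\sqrt l}.$$
Hence $Y_j=O(\sqrt j)$ and $\delta_lY_l=o(l^{-1/2})$.

Apply $\Phi$ to the decomposition of $\Delta_t$ and use Lemma 4.1. For $t_j\le t\le t_{j+1}$,
$$\|\Phi\Delta_t\|_m\le\frac L{\sqrt j}+L\sum_{l=j_0}^j\frac{\delta_lY_l}{\sqrt{j+1-l}} .$$
The sums $\sum_{l=1}^j(l(j+1-l))^{-1/2}$ are bounded, and each term with fixed $l$ tends to zero. The right side therefore tends to zero. Together with (4.2), this proves the theorem. ∎

For larger stepsizes, adding the norms of the block errors loses too much. Appendix B proves Theorem 2.2 by combining Lemma 4.1 with martingale cancellation.

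## Appendix A. Proofs for Section 3

### A.1 Proof of Lemma 3.1

The argument is a form of the size-biasing method of Lyons, Pemantle and Peres (1995). Let $h(s)=\int\log(2+2\rho(s,a))\,\pi(da\mid s)$. The inequality $\rho\log(1+\rho)\le\rho\log\rho+1$ and Assumption 2.1(iii) give $\int h\,df<\infty$.

Since $1+\bar F_{j+1}\le(2+2\rho_j)(1+\bar F_j)$, stationarity gives
$$\begin{aligned}\mathbb E[\bar F_0\log(1+\bar F_0)]&=\sum_{n\ge0}\mathbb E[i_0W_{0,n}\log(1+\bar F_n)]\\&\le\sum_{n\ge0}\mathbb E[W_{0,n}\log(1+\bar F_0)]+\sum_{j\ge0}\sum_{n>j}\mathbb E[i_0W_{0,n}\log(2+2\rho_j)].\end{aligned}$$
By (3.2), the first sum is at most $T\,\mathbb E\bar F_0$. In the double sum, condition on $\mathcal F_{j+1}$ and use $W_{0,j+1}\le W_{0,j}\rho_j$. This bounds it by
$$T\sum_{j\ge0}\mathbb E[i_0W_{0,j}h(S_j)]=T\int h\,df<\infty .$$
Finally, $\log(1+U_0)\le\log(1+\bar F_0)+\log(1+\rho_0)+|R_0|$. The conditional second moment of $R_0$ is bounded, so
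$$\mathbb E[U_0\log(1+U_0)]\le L\,\mathbb E\big[\bar F_0\big(1+\log(1+\bar F_0)+h(S_0)\big)\big]<\infty .$$

If $\rho\le\bar\rho$, then $\mathbb EW_{0,n}^p\le L(\bar\rho^{\,p-1}q)^n$. This decays geometrically for $p\in(1,2]$ close to 1. Minkowski's inequality then gives $U_0\in L^p$. ∎

### A.2 Proof of Proposition 3.2

By scaling, assume that $\|X_t^K\|\le U_t$. For $n=2^\ell$, $\ell\ge1$, set
$$K=\ell^2,\qquad\beta=a/4,\qquad Z_j=X_j^K\,\mathbb 1\{\|X_j^K\|\le n^\beta\},\qquad\tilde Z_j=Z_j-\mathbb EZ_j .$$

*The bounded part.* The variable $Z_0$ is $\mathcal F_1$-measurable. For $l>K$, the Markov property gives $\mathbb E[Z_l\mid\mathcal F_1]=(P_o^{l-K-1}y)(S_1)$. Here $y(s)=\mathbb E[Z_K\mid S_0=s]$ is bounded by $n^\beta$. Assumption 2.1(ii) therefore gives, for $k\le n$,
$$\mathbb E\Big\|\mathbb E\Big[\sum_{l=1}^k\tilde Z_l\,\Big|\,\mathcal F_1\Big]\Big\|\le Ln^\beta(K+n^{1-a}).$$
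Expanding the square and using stationarity, we obtain for every interval $J$ of length at most $n$
$$\mathbb E\Big\|\sum_{j\in J}\tilde Z_j\Big\|^2\le L|J|\,n^{2\beta}(K+n^{1-a}).$$
Every interval $[0,t)$ with $t\le n$ is a disjoint union of at most $\ell+1$ dyadic intervals. Apply the Cauchy–Schwarz inequality and sum over all dyadic subintervals of $[0,n)$. This gives
$$\mathbb E\max_{t\le n}\Big\|\sum_{j<t}\tilde Z_j\Big\|^2\le L\ell^4n^{2-a/2}.$$
By the Borel–Cantelli lemma, the maximum is almost surely $O(n^{1-a/8})$.

*Truncation of the past.* By (3.4), both $\sum_j\mathbb E\|X_j-\bar X_j\|$ and $\sum_\ell\sum_{j<2^\ell}\mathbb E\|\bar X_j-X_j^{\ell^2}\|$ are finite. These errors, and the corresponding changes of the mean, contribute $O(1)$ almost surely. Thus
$$\max_{t\le n}\Big\|\sum_{j<t}(X_j-\mathbb E\bar X_0)\Big\|\le O(n^{1-a/8})+\sum_{j<n}U_j\mathbb 1\{U_j>n^\beta\}+n\,\mathbb E[U_0;U_0>n^\beta].\tag{A.1}$$

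*The large values.* Fix $u>1$. Once $n^\beta\ge u$,
$$\beta\log n\cdot U_j\mathbb 1\{U_j>n^\beta\}\le U_j\log U_j\cdot\mathbb 1\{U_j>u\}.$$
By Birkhoff's theorem, the averages of the right side converge to its conditional expectation given the invariant σ-field. By Lemma 3.1, this limit decreases to zero almost surely as $u\to\infty$. Hence the last two terms of (A.1) are $o(n/\log n)$.

If $U_0\in L^p$, use instead $U_j\mathbb 1\{U_j>n^\beta\}\le n^{-\beta(p-1)}U_j^p$. The same two terms are then $O(n^{1-\beta(p-1)})$. ∎

## Appendix B. Proof of Theorem 2.2

Choose $p'\in(1/c,p)$. Then $1<p'<2$ and $\sum_t\alpha_t^{p'}<\infty$. By stationarity and monotone convergence, the moment hypothesis gives $U_0\in L^p$. We use the following inequality for Hilbert-valued martingale differences (Pisier, 2016, Chapter 10):
$$\mathbb E\Big\|\sum_kd_k\Big\|^{p'}\le L\sum_k\mathbb E\|d_k\|^{p'}.\tag{B.1}$$

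**Step 1: A martingale decomposition.** We follow the method of Gordin (1969), which is familiar in stochastic approximation as the Poisson equation method (Benveniste et al., 1990). Regard $X_t=(H_t,g_t)$ as a Hilbert–Schmidt map from $\mathcal H\times\mathbb R$ to $\mathcal H$. Put $\Xi_t=X_t-(C,b)$.

For $l\ge t\ge0$ let $K=\lfloor(l-t)/2\rfloor$. Then $\mathbb E[X_l^K\mid\mathcal F_t]=(P_o^{l-K-t}y_K)(S_t)$, where $y_K(s)=\mathbb E[X_K^K\mid S_0=s]$. By (2.1) and (3.2), $y_K$ is bounded uniformly in $s$ and $K$.

Geometric mixing and (3.4) now show that $\mathbb E[\Xi_l\mid\mathcal F_t]$ decays geometrically in $l-t$ in $L^1$. It is bounded in $L^p$, so by interpolation it also decays geometrically in $L^{p'}$. Hence
$$V_t=\sum_{l\ge t}\mathbb E[\Xi_l\mid\mathcal F_t],\qquad D_t=\Xi_t+V_{t+1}-V_t$$
are bounded in $L^{p'}$, and $\mathbb E[D_t\mid\mathcal F_t]=0$.

Let $x_t=(\theta_t,1)$. Comparing (2.2) with (4.1) gives
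$$\Delta_{t+1}=e^{\alpha_tC}\Delta_t+\alpha_t\Xi_tx_t+O(\alpha_t^2\|x_t\|).$$
For $y_t=\Delta_t+\alpha_tV_tx_t$ this becomes
$$y_{t+1}=e^{\alpha_tC}y_t+\alpha_tD_tx_t+\zeta_t,\tag{B.2}$$
where
$$\zeta_t=\alpha_t(I-e^{\alpha_tC})V_tx_t+\alpha_{t+1}V_{t+1}(x_{t+1}-x_t)+(\alpha_{t+1}-\alpha_t)V_{t+1}x_t+O(\alpha_t^2\|x_t\|).$$
We have $\|x_{t+1}-x_t\|\le L\alpha_tU_t\|x_t\|$ and $|\alpha_{t+1}-\alpha_t|\le L\alpha_t^2$. Therefore $\|\zeta_t\|\le\beta_t\|x_t\|$, where
$$\beta_t=L\alpha_t^2\big(1+\|V_t\|+\|V_{t+1}\|\big)(1+U_t),\qquad\mathbb E\beta_t^{p'/2}\le L\alpha_t^{p'}.$$
It follows that, almost surely, $\sum_t\beta_t<\infty$, $\sum_t\alpha_t^2\|D_t\|^2<\infty$ and $\alpha_t\|V_t\|\to0$.

**Step 2: Growth of the parameters.** Put $G_0=1$ and $G_t=\sqrt{\tau_t}\,\mathcal E(\tau_t)$ for $t\ge1$. This sequence is nondecreasing. Let $\Omega_t=\{\alpha_t\|V_t\|\le1/2\}\in\mathcal F_t$. On $\Omega_t$, (4.2) gives $\|x_t\|\le L(G_t+\|y_t\|)$.

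Let $Z_t=1+\|y_t\|^2/G_t^2$. Square (B.2) and use $\|e^{\alpha_tC}\|\le1$. On $\Omega_t$ we get
$$Z_{t+1}\le Z_t\Big(1+d_t+L\big(\beta_t+\beta_t^2+\alpha_t^2\|D_t\|^2\big)\Big),\qquad d_t=\mathbb 1_{\Omega_t}\frac{2\alpha_t\langle e^{\alpha_tC}y_t,D_tx_t\rangle}{G_t^2Z_t}.$$
The $d_t$ are martingale differences with $|d_t|\le L\alpha_t\|D_t\|$. By (B.1), $\sum_td_t$ converges almost surely. The events $\Omega_t$ occur for all large $t$, and $1+u\le e^u$. So $Z_t$ is bounded, and
$$\sup_t\|x_t\|/G_t<\infty\quad\text{almost surely.}\tag{B.3}$$

**Step 3: The value error.** Let $w_{t,k}=(1+\tau_t-\tau_{k+1})^{-1/2}$. For fixed $\eta\in(0,2)$,
$$\sum_{k<t}w_{t,k}^\eta\,\alpha_k^{p'}\le L\tau_t^{-\eta/2}.\tag{B.4}$$
Indeed, for $k<t/2$ we have $w_{t,k}\le L\tau_t^{-1/2}$. The remaining terms sum to at most $L\alpha_t^{p'-1}\tau_t^{1-\eta/2}$, and $\alpha_t^{p'-1}\tau_t=O(t^{1-cp'})$ is bounded.

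Fix $N$ and let $x_k^N=x_k\mathbb 1\{\|x_k\|\le NG_k\}$. By (B.3), the event that $x_k^N=x_k$ for all $k$ has probability tending to one as $N\to\infty$. On this event, (B.2) and Lemma 4.1 give
$$\|\Phi y_t\|_m\le\frac{L\|y_0\|}{\sqrt{\tau_t}}+\Big\|\sum_{k<t}\alpha_k\Phi e^{(\tau_t-\tau_{k+1})C}D_kx_k^N\Big\|_m+LNG_t\sum_{k<t}w_{t,k}\beta_k .$$
By (B.1) and (B.4) with $\eta=p'$, the middle term has $L^{p'}$ norm at most $LNG_t\tau_t^{-1/2}$. By subadditivity of $u\mapsto u^{p'/2}$ and (B.4) with $\eta=p'/2$,
$$\mathbb E\Big(\sum_{k<t}w_{t,k}\beta_k\Big)^{p'/2}\le L\tau_t^{-p'/4}.$$
Thus $\|\Phi y_t\|_m=O_{\mathbb P}(G_t\tau_t^{-1/2})$.

Also $\|y_t-\Delta_t\|=O_{\mathbb P}(\alpha_tG_t)$, and $\alpha_t\le L\tau_t^{-1/2}$ since $c>1/2$. With (4.2) we conclude that $\|v_t-v^*\|_m=O_{\mathbb P}(\mathcal E(\tau_t))$. Finally, $\tau_t\asymp t^{1-c}$ implies $\mathcal E(\tau_t)\asymp\mathcal E(t^{1-c})$. ∎

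## Appendix C. Counterexamples

### C.1 Proof of Theorem 2.3

The four algorithms fit the reward in $L^2(\nu)$, essentially one polynomial degree at a time. Legendre expansions behave poorly near the endpoints (cf. Pollard, 1947), and the target policy drives the state toward an endpoint. We turn this observation into a proof in five steps.

The height of a uniform point is uniform on $[-1,1]$, so the uniform measure $\nu$ is invariant for $P_o$. Action 2 forgets the current state, so the chain is uniformly ergodic. Identify $\mathcal H$ with the reproducing kernel Hilbert space. An unmarked norm is the norm of $\mathcal H$, which dominates the uniform norm.

**Step 1: The operators.** Let $\Sigma$ be the integral operator of the kernel with respect to $\nu$. Let $P_n$ be the Legendre polynomials. By the Funk–Hecke and Rodrigues formulas, $\Sigma$ acts on spherical harmonics of degree $n$ as multiplication by
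$$k_n=\frac1{2e}\int_{-1}^1e^xP_n(x)\,dx=\frac{1}{e\,2^{n+1}n!}\int_{-1}^1e^x(1-x^2)^n\,dx=\frac{c_n}{e\,(2n+1)!!},$$
where $1\le c_n\le\cosh1$. Thus $k_n$ is decreasing, and uniformly in $n$ and $h$,
$$k_{n+h}/k_n\asymp\prod_{l=1}^h(2n+2l+1)^{-1}.\tag{C.1}$$
Put $p_n=\sqrt{2n+1}\,P_n$. For a function $u$ of the height, write $u_j=\int up_j\,d\nu$. Then $\|u\|^2=\sum_ju_j^2/k_j$.

Choose an orthonormal basis of $\mathcal H$, ordered by degree, consisting of the functions $\sqrt{k_n}\,p_n$ and of harmonics with zero average over longitude. The transition operator $P$ annihilates the latter. It maps $p_n$ to $2^{-n}p_n$ plus a polynomial of lower degree. So $P$ is upper triangular, with diagonal entries in $[0,1]$ tending to zero.

The norm of $P$ on $L^2(\nu)$ is at most $\sqrt2$. Its entry between degrees $j$ and $j+h$ is therefore at most $\sqrt{2k_{j+h}/k_j}$ in absolute value. For $h\ge1$ this tends to zero as $j\to\infty$ and is at most $L/\sqrt{h!}$. Hence $P$ is a norm-convergent sum of compact weighted shifts, and it is compact on $\mathcal H$.

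We use the following fact. *If $N$ is compact and upper triangular, with no diagonal entry equal to 1, then $I-N$ has a bounded upper triangular inverse.* To see this, let $\Pi_l$ project onto the basis vectors after the $l$-th. If $y=Ny$, then $\Pi_ly=\Pi_lN\Pi_ly$, and $\|\Pi_lN\|<1$ for large $l$. So $y$ has finitely many nonzero coordinates, and triangularity forces $y=0$. The Fredholm alternative gives the inverse, which preserves each finite-dimensional invariant subspace.

It follows that $Q=(1-\lambda)\gamma P(I-\lambda\gamma P)^{-1}$ is compact and upper triangular on $\mathcal H$, with diagonal in $[0,\gamma]$. Moreover $B=I-Q$ is invertible on $\mathcal H$.

**Step 2: The mean dynamics.** For TD(λ) and LSTD(λ), the computation of Section 3.2 with $M_t\equiv1$ gives the mean coefficients
$$C=-\Sigma B,\qquad b=\Sigma\tilde r,\qquad\tilde r=(I-\lambda\gamma P)^{-1}r .$$
The map $r\mapsto\tilde r$ is an automorphism of $C[-1,1]$. Let $G_z=(z+\Sigma)^{-1}\Sigma$ for $z\ne0$ with $|\arg z|\le3\pi/4$. Then
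$$z-C=(z+\Sigma)(I-G_zQ).$$
The second factor is invertible by the fact in Step 1. As $z\to0$ we have $G_z\to I$ strongly, so $G_zQ\to Q$ in norm by compactness. As $z\to\infty$ we have $G_zQ\to0$. Hence $(I-G_zQ)^{-1}$ is bounded on the whole sector, and $\|(z-C)^{-1}\|\le L/|z|$. By (4.3), $\sup_\tau\|e^{\tau C}\|<\infty$.

For GTD and GTD2, take $\lambda=0$ in $B$, $C$ and $\tilde r$. Their mean ODE is
$$\dot\theta=-C^*w,\qquad\dot w=C\theta+b-Jw,$$
with $J=I$ or $J=\Sigma$, respectively. Its linear part is dissipative, so this semigroup is also bounded.

In each case the solution from zero is Lipschitz in $\tau$. Define its Abel mean
$$v^\varepsilon=\varepsilon\int_0^\infty e^{-\varepsilon\tau}\theta(\tau)\,d\tau .$$
It is a function of the height. For TD(λ) it equals the ridge solution $(\varepsilon-C)^{-1}b$.

For the gradient methods, the Laplace transform gives $\varepsilon v^\varepsilon=-C^*(\varepsilon+J)^{-1}(Cv^\varepsilon+b)$. So $v^\varepsilon$ minimizes, over functions of the height in $\mathcal H$,
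$$\sum_j\omega_j\big(\tilde r_j-(Bv)_j\big)^2+\varepsilon\|v\|^2 .\tag{C.2}$$
Here $\omega_j=k_j/(\varepsilon+1)$ for GTD and $\omega_j=k_j/(\varepsilon+k_j)$ for GTD2. Both sequences are decreasing.

**Step 3: Test rewards.** For $n\ge1$ take the classical sign function of Korkine and Zolotarev,
$$\tilde r(\cos\varphi)=\operatorname{sign}\sin((n+1)\varphi),\qquad0<\varphi<\pi .$$
This square wave contains only frequencies that are multiples of $n+1$. The function $\sin((j+1)\varphi)/\sin\varphi$ is a polynomial in $\cos\varphi$ of degree $j$ with leading coefficient $2^j$. Integrating $\tilde r$ against these polynomials, and using parity, gives
$$\tilde r_j=0\quad(j<n\ \text{ or }\ j=n+1),\qquad\tilde r_n=\sqrt{2n+1}\binom{2n}n4^{-n}\to\sqrt{2/\pi}.$$
Also $\sum_j\tilde r_j^2=1$.

Choose $\varepsilon=k_{n+1}$, except for GTD, where we choose $\varepsilon=k_{n+1}^2$. Put $v=v^\varepsilon$ and $u=Bv$. We claim that, uniformly in $n$,
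$$\|v\|\le\frac L{\sqrt{k_n}},\qquad|u_j-\tilde r_j|\le\frac{Lk_{n+1}\|v\|}{\sqrt{k_j}}\quad(j\le n).\tag{C.3}$$
We will use $k_nk_{n+2}\asymp k_{n+1}^2$, which follows from (C.1).

For the ridge solution, $v=(I-G_\varepsilon Q)^{-1}G_\varepsilon\tilde r$, and
$$\|G_\varepsilon\tilde r\|^2=\sum_j\frac{k_j\tilde r_j^2}{(\varepsilon+k_j)^2}\le\frac1{k_n}+\frac{k_{n+2}}{k_{n+1}^2}\le\frac L{k_n}.$$
The second bound follows from $k_j(\tilde r_j-u_j)=\varepsilon v_j$ and $|v_j|\le\sqrt{k_j}\,\|v\|$.

For the gradient methods, $\varepsilon/2\le\omega_{n+1}k_{n+1}\le\varepsilon$. Comparing (C.2) at $v$ and at $\tilde r_nB^{-1}p_n$ gives
$$\varepsilon\|v\|^2\le\frac{L\varepsilon}{k_n}+2\sum_{j\ge n+2}\omega_j\tilde r_ju_j\le\frac{L\varepsilon}{k_n}+2\omega_{n+1}\sqrt{k_{n+2}}\,\|u\|\le\frac{L\varepsilon}{k_n}+\frac{L\varepsilon\|v\|}{\sqrt{k_n}}.$$
This proves the first bound. Differentiating (C.2) in the direction $B^{-1}p_j$ gives $\omega_j(\tilde r_j-u_j)=\varepsilon\langle v,B^{-1}p_j\rangle$. Since $\varepsilon/\omega_j\le2k_{n+1}$ for $j\le n$, the second bound follows.

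**Step 4: The mean estimates are unbounded.** Consider the finite positive measure
$$\mu=\chi B^{-1}=\chi+(1-\lambda)\sum_{l\ge1}\gamma^l\chi P^l,$$
and let $\mu_j=\int p_j\,d\mu$. Then $|\mu_j|\le L\sqrt{2j+1}$. Using (C.1), (C.3) and $|u_j|\le L\sqrt{k_j/k_n}$, we obtain
$$\Big|\int v\,d\chi-\mu_n\tilde r_n\Big|\le\frac Ln\sum_{j\le n}\sqrt{\frac{(2j+1)k_n}{k_j}}+L\sum_{j>n}\sqrt{\frac{(2j+1)k_j}{k_n}}\le L .\tag{C.4}$$

The sequence $\mu_n$ is unbounded. To see this, use the Poisson kernel identity
$$\sum_j\sqrt{2j+1}\,\sigma^j\mu_j=\int\frac{1-\sigma^2}{\big((1-\sigma)^2+2\sigma(1-x)\big)^{3/2}}\,d\mu$$
with $\sigma=1-2^{-l/2}$. If $\mu_n$ were bounded, the left side would be $O(2^{3l/4})$. But $\chi P^l$ is supported on $\{1-x\le2^{1-l}\}$, so the right side is at least $5^{-3/2}(1-\lambda)(2\gamma)^l$. This is impossible because $2\gamma=1.8>2^{3/4}$.

Each functional $\tilde r\mapsto\int v^\varepsilon d\chi$ is continuous on $L^2(\nu)$. The test rewards can be approximated in that space by continuous functions bounded by 1. By (C.4), the norms of these functionals on $C[-1,1]$ are unbounded as $\varepsilon\to0$.

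The Banach–Steinhaus theorem now gives a residual set of rewards for which $\limsup_{\varepsilon\to0}|\int v^\varepsilon d\chi|=\infty$. We intersect the sets obtained for the three mean ODEs. For a reward in the intersection, $\int\theta(\tau)\,d\chi$ is unbounded, because its Abel means are.

**Step 5: The sampled algorithms.** The random coefficients of all four algorithms are trace processes. For TD(λ) and LSTD(λ), replace $\phi_{k,t}$ by $\lambda^{t-k}\phi_k$ in (3.3). For the term $J_t$ of GTD2, use the definition with $\pi=\pi^o$. Since $\rho\le2$, Lemma 3.1 and Proposition 3.2 show that the averaged coefficients converge at a rate $O(t^{-\delta})$.

For the three incremental algorithms, Lemma 4.2 therefore applies with $\delta_j$ decreasing geometrically. (For GTD and GTD2 it is applied on $\mathcal H\times\mathcal H$.) The mean solution grows at most linearly. So (4.4) and Gronwall's inequality give $Y_j=O(j)$, and (4.4) then shows that $\Delta_t$ is bounded. The mean solution is Lipschitz and $\tau_{t+1}-\tau_t\le1$. Hence $\int v_t\,d\chi$ is unbounded by Step 4.

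For LSTD(λ), the bound $\|(\varepsilon-C)^{-1}\|\le L/\varepsilon$ gives $\|\theta_t-v^{\varepsilon_t}\|=O(t^{-\delta}\log^2t)$. The resolvent identity gives $\|v^\varepsilon-v^{\varepsilon'}\|\le L|1/\varepsilon-1/\varepsilon'|$. The increments of $1/\varepsilon_t$ are bounded, so $\int v_t\,d\chi$ is again unbounded. ∎

### C.2 Proof of Proposition 2.1

Both parts use a hub joined to countably many leaves. At the hub, both policies stay with probability $1/2$. They choose the action leading to leaf $l$ with probabilities $\pi_l$ and $\pi^o_l$. From a leaf, both take the same action and return to the hub.

Let $\gamma=0$ at the hub and $\gamma=1$ at the leaves, with $\lambda\equiv0$ and $i\equiv1$. The behavior chain is uniformly ergodic and $T\le2$. At leaf $l$,
$$\nu(l)=\tfrac23\pi_l^o,\qquad m(l)=\tfrac23(\pi_l^o+\pi_l).$$

**(a)** Take leaves $l_j$ and $l_j'$ for $j\ge1$. For integers $n_j\ge2$ to be chosen, put
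$$w_j=2^{-j-2},\qquad h_j^2=\frac3{w_j\log n_j},\qquad\pi_{l_j}=\pi^o_{l_j}=w_j,\qquad\pi_{l'_j}=jh_j^2,\qquad\pi^o_{l'_j}=\frac{jh_j^2}{n_j}.$$
One further leaf receives the remaining probability under each policy. Let $\mathcal H=\ell^2$, with unit vectors $\mathbf u_j$. Set $\phi(l_j)=h_j\mathbf u_j$ and $\phi(l_j')=\mathbf u_j$, and let all other features vanish. The reward is 1 on leaving any $l_j$ and 0 otherwise. Let $\theta_0=0$ and $\alpha_t=1/(t+1)$.

Put $N_j(n)=\sum_{t<n}\alpha_t\mathbb 1\{S_t=l_j\}$. Its law does not depend on the choice of the integers, and $N_j(n)/\log n\to\frac23w_j$ almost surely. We can therefore take $n_j$ so large that
$$jh_j^2\big(1+\psi(n_j)\big)\le w_j,\qquad\mathbb P\big(h_j^2N_j(n_j)<1\big)\le w_j .$$
The ratio $\rho$ exceeds 1 only on moves to some $l_j'$, where it equals $n_j$. The first condition thus gives $\iint\psi(\rho)\,d\pi\,df<\infty$.

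The leaf $l_j'$ is visited before time $n_j$ with probability at most $w_j$. Until that visit, the $j$-th coordinate $\theta^{(j)}$ changes only at $l_j$. Each such change multiplies $1-h_j\theta^{(j)}$ by $1-\alpha_tF_th_j^2\in[0,1]$, where $F_t\in\{1,2\}$. By the Borel–Cantelli lemma, almost surely $h_j\theta^{(j)}_{n_j}\ge1-e^{-1}\ge1/2$ for all large $j$. For these $j$,
$$\|v_{n_j}\|_m^2\ge\frac{m(l'_j)}{4h_j^2}\ge\frac j6 .$$

**(b)** Choose $\eta'\in(1-1/p,\eta)$. Take leaves $j\ge1$, with $\pi_j=2^{-j-1}$ and $\pi^o_j$ proportional to $2^{-j/\eta'}$. Then $\sum_j\pi_j^p(\pi_j^o)^{1-p}<\infty$, so the moment condition holds. Give the states orthonormal features. Let the reward be $\sigma_j/j$ on leaving leaf $j$, where $\sigma_j=\pm1$, and zero at the hub. Then $v_\pi(j)=\sigma_j/j$, so $v_\pi\in\Phi\mathcal H$.

Draw the signs independently and uniformly, and let $n_j=\lfloor1/(2\pi_j^o)\rfloor\asymp2^{j/\eta'}$. With probability at least $1/2$, leaf $j$ is not visited before time $n_j$. On that event the data carry no information about $\sigma_j$. So with probability at least $1/4$,
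$$\|\hat v_{n_j}-v_\pi\|_m^2\ge\frac{m(j)}{j^2}\ge\frac{2^{-j}}{3j^2}.$$
By the reverse Fatou lemma, there is a fixed sign sequence for which the probabilities of these events have upper limit at least $1/4$. Since $n_j^\eta\,2^{-j}/j^2\to\infty$, the squared error is not $O_{\mathbb P}(t^{-\eta})$ on that problem. ∎
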